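\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Pen}{\mathcal P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sv}{\mathcal S_{\mathrm{vary}}}
\newcommand{\Sc}{\mathcal S_{\mathrm{const}}}
\newcommand{\Sz}{\mathcal S_{\mathrm{zero}}}

\title{\textbf{The Variogram Determines the Signal Threshold for Selecting Time-Varying Effects in Longitudinal Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements on the same subject are correlated, and selection theory for time-varying coefficients usually treats this as a nuisance. We show that serial correlation can lower the order of the signal needed for exact recovery, even with only two irregular visits per subject. For a general bound on the variogram, we determine the minimax threshold for classifying effects as zero, constant, or time varying. The threshold is an explicit function of harmonic means of the variogram. Under unrestricted dependence it equals the nonparametric testing rate. It is smaller by a logarithmic factor for Ornstein--Uhlenbeck errors and by a polynomial factor for smoother errors. Once the mean-square H\"older exponent exceeds $3/4$, it equals the parametric threshold $(\log p/N)^{1/2}$ for $N$ subjects and $p$ covariates. A procedure built from convex programs attains the threshold without irrepresentability. It adapts to the smoothness of the coefficients, allows $p\gg N$ and growing sparsity, and can use an estimated variogram. The matching lower bound holds for every design covered by the theory.
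\end{abstract}

\section{Introduction}

In a longitudinal study, two responses of one subject tend to be more alike the closer they are in time. Diggle (1988) separated the error into a subject effect, a serial process, and measurement noise, and used the variogram to describe the result. Varying-coefficient models describe the mean of such data through regression effects that are smooth functions of time (Hastie and Tibshirani, 1993; Hoover et al., 1998). With many covariates, one must decide which effects vanish, which are constant, and which vary.

Penalized spline methods for selection in these models include those of Wang, Li and Huang (2008), Xue and Qu (2012), and Cheng et al.\ (2014). Our starting point is the TV-Select estimator of Lu, Zhang, Wang and Ran (2026). Their Theorem~2 recovers the varying set under group irrepresentability, with boundedly many varying effects and $p=o(N)$. It needs squared signals of larger order than $(q+\log p)/N$, where $q$ is the spline dimension. After allowing for spline bias over a H\"older ball of order $r$, the requirement is at best
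\begin{equation}\label{eq:old}
N^{-2r/(2r+1)}+\frac{\log p}{N}.
\end{equation}

Selection can be easier than estimation. In Gaussian white noise, the optimal squared threshold for selecting univariate components is the testing rate
\begin{equation}\label{eq:testing}
\Big(\frac{\sqrt{\log p}}{N}\Big)^{4r/(4r+1)}+\frac{\log p}{N};
\end{equation}
see Comminges and Dalalyan (2012), and Butucea and Stepanova (2017) for additive models. For testing one mean curve from boundedly many visits per subject, Mostafaiy and Dawood (2026) obtain the same power of $N$ and prove it optimal. Their lower bound uses measurement noise of fixed variance, as do the estimation lower bounds of Cai and Yuan (2011) and Patilea and Saidi (2026). When the within-subject covariance is well conditioned, using it improves constants but not rates (Wang, 2003).

These results are the closest precedents for ours. We show that \eqref{eq:testing} is the worst case in a family of thresholds indexed by the variogram. Irregular schedules occasionally place two visits close together, and their difference cancels most of a serially correlated error. The effective noise variance at frequency $j$ turns out to be the harmonic mean $H_j$ of the variogram at the lags $1/j,2/j,\dots,1$. For $p\ge\log N$, the minimax squared threshold is of order
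\begin{equation}\label{eq:new}
\frac{\log p}{N}+\inf_{q\ge1}\Big\{q^{-2r}+\frac{\sqrt{\log p}}{N}\Big(\sum_{j\le q}H_j^2\Big)^{1/2}\Big\}.
\end{equation}
The error condition of Lu et al.\ corresponds to $H_j\equiv1$, and then \eqref{eq:new} reduces to \eqref{eq:testing}. For baseline covariates and a serial error with H\"older exponent above $3/4$, \eqref{eq:new} is of order $\log p/N$. For example, with $r=3$ and $p$ polynomial in $N$, the three displays are then $N^{-6/7}$, $N^{-12/13}$ and $N^{-1}$, up to logarithms.

Section~\ref{sec:method} defines the procedure, and Section~\ref{sec:alg} describes its computation and the estimation of the variogram. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Longitudinal Model}

Subject $i\in\{1,\dots,N\}$ is seen at times $t_{i1},\dots,t_{in_i}\in[0,1]$, with covariates $x_{ij}\in\mathbb R^p$ and responses
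\[
y_{ij}=\sum_{k=1}^p x_{ijk}\beta_k(t_{ij})+\varepsilon_{ij}.
\]
An intercept may be one of the covariates. Following Lu et al.\ (2026), write $\beta_k=\mu_k+g_k$ with $\mu_k=\int_0^1\beta_k$, and let
\[
\Sv=\{k:g_k\not\equiv0\},\qquad \Sc=\{k:g_k\equiv0,\ \mu_k\ne0\},\qquad \Sz=\{k:\beta_k\equiv0\}.
\]
The analyst chooses a set $J$ of covariates whose means $\mu_k$ are not penalized. TV-Select corresponds to $J=\{1,\dots,p\}$, while a small $J$ suits $p\gg N$. Put $S=\Sv\cup(\Sc\setminus J)$ and $s=\max(|S|,1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2[0,1]$ norm, and $\|\cdot\|_\op$, $\|\cdot\|_\HS$ for operator and Hilbert--Schmidt norms.

\subsection{Variogram Weights and Spline Space}

A \emph{variogram bound} is a nondecreasing function $V:(0,1]\to(0,1]$ such that $V(1)=1$ and $V(\delta)/\delta^2$ is nonincreasing. In particular $V(\delta)\ge\delta^2$. It may depend on $N$ and need not vanish at zero. Let $W_i$ send $v\in\mathbb R^{n_i}$ to the list of its levels and weighted differences,
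\[
v_j\quad(j\le n_i),\qquad \frac{v_j-v_{j'}}{V(|t_{ij}-t_{ij'}|)^{1/2}}\quad(j<j'\le n_i).
\]
The corresponding norm on functions is
\[
\|f\|_V^2=\|f\|^2+\int_0^1\!\!\int_0^1\frac{\{f(t)-f(u)\}^2}{V(|t-u|)}\,dt\,du .
\]
Define
\[
H_j=\Big\{\frac1j\sum_{a=1}^j\frac1{V(a/j)}\Big\}^{-1},\qquad b_q=\Big(\sum_{j=1}^qH_j^2\Big)^{1/2},
\]
so that $H_j\le H_1=1$. The tuning sequences are
\[
L=\log(p\log N),\quad \ell=\log(Np),\quad \Lambda=\ell^2\log^3N,\quad h=(\Lambda/N)^{1/4},\quad \lambda=h^{3/2}.
\]
Let $\F$ be the space of continuously differentiable quadratic splines on $N$ equal cells. Besides $\|\cdot\|_V$, it carries the Hilbert norm given by $\|f\|_*^2=\|f\|_V^2+\lambda^2\|f''\|^2$.

\subsection{Penalized Pilot Estimator}

Split the subjects into two halves. Within one half, let $Y$ stack the vectors $N^{-1/2}W_iy_i$. For $f=(f_1,\dots,f_p)$, let $Df$ stack the vectors $N^{-1/2}W_i\{x_{ij}^\top f(t_{ij})\}_{j\le n_i}$. Put $f_k^\circ=f_k-\int f_k$ for $k\in J$ and $f_k^\circ=f_k$ otherwise. The pilot is
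\begin{equation}\label{eq:pilot}
\hat f\in\mathop{\mathrm{argmin}}_{f\in\F^p}\Big\{\tfrac12|Y-Df|^2+\lambda\Pen(f)\Big\},\qquad
\Pen(f)=\sum_{k=1}^p\big(\|f_k^\circ\|_V+\lambda\|f_k''\|\big).
\end{equation}
Penalties that combine size and smoothness in this way come from Meier, van de Geer and B\"uhlmann (2009) and Koltchinskii and Yuan (2010).

\subsection{Correction and Classification}

Let $\mathcal Q=\{1,2,4,\dots,\bar q\}$, where $\bar q$ is the power of two in $[N^{1/4},2N^{1/4})$. Fix an integer $d\ge1$. Let $\Pi_q$ be the $L_2$ projection onto piecewise polynomials of degree at most $d$ on $q$ equal cells.

Fix $k$ and $q\in\mathcal Q$. For a linear map $U$ from the Euclidean space containing $Y$ into $(\F,\|\cdot\|_V)$, define
\[
B_Uf=\Pi_q(f_k-UDf),\qquad f\in\F^p.
\]
Let $\F_l=\{f_l^\circ:f_l\in\F\}$, normed by $\|\cdot\|_*$. Let $B_{U,l}:\F_l\to L_2$ be the restriction of $B_U$ to the $l$th coordinate. For a constant $A_0$, choose $U$, as a function of the design of this half only, to
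\begin{equation}\label{eq:sdp}
\text{minimize }\max_{l\le p}\|B_{U,l}\|_\HS\quad\text{subject to }\|U\|_\op\le A_0,\quad B_Uf=0\text{ whenever }\Pen(f)=0.
\end{equation}
Take $U=0$ if the constraints are infeasible. The corrected curve is
\begin{equation}\label{eq:corr}
\tilde\beta_{kq}=\Pi_q\{\hat f_k+U(Y-D\hat f)\}.
\end{equation}
This is an operator form of the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Mitra and Zhang (2016) treat groups, and Gregory, Mammen and Wahl (2021) debias and then resmooth in additive models.

Mark the halves by superscripts, and let $\tilde g_{kq}=\tilde\beta_{kq}-\int\tilde\beta_{kq}$. Set
\[
T_{kq}=\int_0^1\tilde g_{kq}^{(1)}\tilde g_{kq}^{(2)},\qquad
\tau_q=\frac{b_q\sqrt L+L}{N},\qquad
\tilde\mu_k=\frac12\int_0^1\big(\tilde\beta_{k1}^{(1)}+\tilde\beta_{k1}^{(2)}\big).
\]
Because the halves are independent, $T_{kq}$ needs no centering by an error variance. For a constant $A_1$, define
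\begin{equation}\label{eq:rule}
\widehat{\mathcal S}_{\mathrm{vary}}=\Big\{k:\max_{q\in\mathcal Q}T_{kq}/\tau_q>A_1\Big\},\qquad
\widehat{\mathcal S}_{\mathrm{const}}=\{k\notin\widehat{\mathcal S}_{\mathrm{vary}}:\tilde\mu_k^2>A_1L/N\},
\end{equation}
and classify the other effects as zero. Maximizing over resolutions is the usual device of adaptive testing (Spokoiny, 1996).

\section{Algorithm}\label{sec:alg}

For a given $V$, solve \eqref{eq:pilot} on each half, solve \eqref{eq:sdp} for each half and each pair $(k,q)$, and apply \eqref{eq:corr} and \eqref{eq:rule}. Problem \eqref{eq:pilot} is a second-order cone program and \eqref{eq:sdp} is a semidefinite program. Their number and sizes are polynomial in $N$ and $p$. Neither $s$ nor the smoothness $r$ is an input.

The choice $V\equiv1$ needs no knowledge of the dependence. To exploit an unknown variogram, proceed as follows.
\begin{enumerate}
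\item On one quarter of the subjects, compute the pilot with $V\equiv1$.
\item On a second quarter, form its residuals $\hat\varepsilon_{ij}$. For $q\in\mathcal Q$, let $\hat v_q$ be the average of $(\hat\varepsilon_{i1}-\hat\varepsilon_{i2})^2$ over subjects with $1/(2q)<|t_{i1}-t_{i2}|\le1/q$.
\item Run the procedure of Section~\ref{sec:method} on the remaining subjects with
\[
\widehat V(\delta)=\frac{\max_{q\in\mathcal Q}\hat v_q\min\{1,\,q^2(\delta\vee\bar q^{-1})^2\}}{\max_{q\in\mathcal Q}\hat v_q}.
\]
If some $\hat v_q$ is zero or undefined, use $\widehat V\equiv1$.
\end{enumerate}

\section{Asymptotic Properties}\label{sec:theory}

Fix constants $K\ge1$ and $m_0\ge2$. The threshold is
\[
\rho_V^2(x)=\frac xN+\inf_{q\ge1}\Big\{q^{-2r}+\frac{b_q\sqrt x}{N}\Big\},
\]
where $q$ ranges over the integers.

\subsection{Assumptions}

\begin{assumption}[Errors]\label{a:err}
Subjects are independent and $2\le n_i\le m_0$. Conditional on the subject's times and covariates, the errors have mean zero and
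\[
\|\varepsilon_{ij}\|_{\psi_2}\le K,\qquad \|\varepsilon_{ij}-\varepsilon_{ij'}\|_{\psi_2}\le K\,V(|t_{ij}-t_{ij'}|)^{1/2}\quad(j\ne j').
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Let $2\le r\le d+1$ and $r'=\lceil r\rceil-1$. Each $g_k$ has derivatives up to order $r'$ bounded by $K$, and $|g_k^{(r')}(t)-g_k^{(r')}(u)|\le K|t-u|^{r-r'}$.
\end{assumption}

\begin{assumption}[Design]\label{a:design}
The subjects' designs are identically distributed, with visits labeled in random order. Given $n_i$, each pair $(t_{ij},t_{ij'})$ with $j\ne j'$ has a density between $1/K$ and $K$ on $[0,1]^2$. Conditional on the times, for every $a\in\mathbb R^p$,
\[
\E(a^\top x_{ij})^2\ge\frac{|a|^2}K,\quad \|a^\top x_{ij}\|_{\psi_2}\le K|a|,\quad
\|a^\top(x_{ij}-x_{ij'})\|_{\psi_2}\le K|a|\,V(|t_{ij}-t_{ij'}|)^{1/2}.
\]
\end{assumption}

\begin{assumption}[Growth]\label{a:growth}
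$|J|\,\ell\log^3N=o(N)$ and $s^2\Lambda^{5/4}=o(N^{1/8})$.
\end{assumption}

The last assumption is used only for the lower bound. It says that $V$ does not overstate the noise, and is a form of the local nondeterminism of Berman (1973).

\begin{assumption}[Nondegenerate Gaussian errors]\label{a:gauss}
Conditional on the subject's design, $\varepsilon_i\sim N(0,\Sigma_i)$ with $\Sigma_i$ invertible and $v^\top\Sigma_i^{-1}v\le K|W_iv|^2$ for all $v$.
\end{assumption}

Assumptions~\ref{a:err} and \ref{a:gauss} are compatible for every $V$, once $K$ is large in terms of $m_0$. To see this, order the visits and call the gaps $\delta_j$. Take a Gaussian random walk with an $N(0,1)$ start and increment variances $V(\delta_j)$. Its precision form is $v_1^2+\sum_j(v_{j+1}-v_j)^2/V(\delta_j)$.

Both assumptions also hold for the covariance $e^{-|t-u|}$ with $V(\delta)=\delta$, whose precision form is $v_1^2+\sum_j(v_{j+1}-e^{-\delta_j}v_j)^2/(1-e^{-2\delta_j})$. With two visits, they hold for the covariance $\exp(-|t-u|^{2\nu})$ with $V(\delta)=\delta^{2\nu}$, $0<\nu\le1$.

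\begin{remark}[Comparison with the conditions of TV-Select]
For $V\equiv1$, the bounds in Assumption~\ref{a:err} are equivalent to the sub-Gaussian condition of Lu et al.\ (2026), and the increment bound on the covariates is redundant up to the value of $K$. Baseline covariates satisfy that increment bound for every $V$. We assume no irrepresentability and no block-norm bound on an inverse Gram matrix. Assumption~\ref{a:growth} lets $s$ and $\log p$ grow as small powers of $N$.

In exchange, we replace their conditions on sample Gram matrices by a random design with irregular visits. Some such condition is necessary, since on a fixed finite grid a smooth $g_k$ can vanish at every visit. Also, leaving all $p$ means unpenalized requires $p\log^4N=o(N)$ here, against $p=o(N)$ there. Corollary~\ref{cor:baseline} removes this restriction for recovery of the varying set with baseline covariates.
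\end{remark}

\subsection{Main Results}

\begin{theorem}[Exact recovery]\label{thm:upper}
There are constants $A_0,A_1,C_\star$, depending only on $(K,m_0,d)$, such that the following holds under Assumptions~\ref{a:err}--\ref{a:growth}. If
\begin{equation}\label{eq:betamin}
\min_{k\in\Sv}\|g_k\|\ge C_\star\,\rho_V(L),
\end{equation}
then $\Pr(\widehat{\mathcal S}_{\mathrm{vary}}=\Sv)\to1$. If also $\min_{k\in\Sc}|\mu_k|\ge C_\star(L/N)^{1/2}$, all three classes are recovered with probability tending to one. The convergence is uniform over $V$, $r$, and the coefficients and distributions allowed by the assumptions.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix any $V$ and any design and error distributions satisfying Assumptions~\ref{a:err}, \ref{a:design} and \ref{a:gauss}. Let $p\ge16$ and $\log p\le N$. There is $c_\star>0$, depending only on $(K,m_0,d)$, such that every estimator $\widehat{\mathcal S}$ satisfies
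\[
\sup_\beta{\Pr}_\beta(\widehat{\mathcal S}\ne\Sv)\ge\tfrac12 .
\]
The supremum is over $\beta$ satisfying Assumption~\ref{a:smooth} that have exactly one nonzero coordinate, with $\|g_k\|\ge c_\star\rho_V(\log p)$. The same bound holds for recovery of $\Sc$, over $\beta$ whose only nonzero coordinate is a constant with $|\mu_k|\ge c_\star(\log p/N)^{1/2}$.
\end{theorem}

When $p\ge\log N$ we have $L\le2\log p$, so the two theorems determine the threshold up to a constant factor. The lower bound applies even when the design law and error covariance are known. The expression $(\sum_{j\le q}H_j^2)^{1/2}$ is familiar from testing in Gaussian sequence models with unequal variances (Laurent, Loubes and Marteau, 2012). The theorems show that longitudinal selection behaves like such a model with variances $H_j/N$.

\begin{corollary}[Explicit thresholds]\label{cor:rates}
For $1\le L\le N$ and $u=\sqrt L/N$, we have $\rho_V^2(L)\asymp L/N+R_N$, with $R_N$ as below. The constants may depend on $r$ and $\nu$, but not on $\sigma$.
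\begin{center}
\begin{tabular}{lll}
\toprule
$V(\delta)$ & Range & $R_N$\\
\midrule
$\delta^{2\nu}$ & $0\le\nu<1/2$ & $u^{4r/(4r+1)}$\\
$\delta^{2\nu}$ & $\nu=1/2$ & $(u/\log N)^{4r/(4r+1)}$\\
$\delta^{2\nu}$ & $1/2<\nu<3/4$ & $u^{4r/(4r+3-4\nu)}$\\
$\delta^{2\nu}$ & $\nu=3/4$ & $u\sqrt{\log N}$\\
$\delta^{2\nu}$ & $3/4<\nu\le1$ & $0$\\
$\max(\sigma^2,\delta^2)$ & $0\le\sigma\le1$ & $(\sigma u)^{4r/(4r+1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

There are two transitions. The gain begins at $\nu=1/2$, the exponent of Ornstein--Uhlenbeck errors. Beyond $\nu=3/4$, a varying effect of unknown shape is as easy to find as a constant one. The last row covers a random intercept and slope with measurement noise of standard deviation $\sigma$. Fixed $\sigma$ gives the order \eqref{eq:testing}, and the row shows how the threshold falls as measurements become precise.

\begin{corollary}[Unknown variogram]\label{cor:adapt}
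In addition to Assumptions~\ref{a:err}--\ref{a:growth}, suppose that the conditional variance of $\varepsilon_{i1}-\varepsilon_{i2}$ is at least $V(|t_{i1}-t_{i2}|)/K$. Then Theorem~\ref{thm:upper} holds, with larger constants, for the procedure of Section~\ref{sec:alg} based on $\widehat V$.
\end{corollary}

\begin{corollary}[Arbitrary constant effects]\label{cor:baseline}
Suppose that $x_{ij}$ does not depend on $j$. Delete the level rows of $W_i$, restrict $\F$ to centered splines, and take $J=\emptyset$. Then the first conclusion of Theorem~\ref{thm:upper} holds with $s=\max(|\Sv|,1)$, for every $\mu\in\mathbb R^p$.
\end{corollary}

For baseline covariates, TV-Select requires $p<N$. Corollary~\ref{cor:baseline} allows $p\gg N$ with all constant effects nonzero, because differencing removes them as it removes fixed effects in a panel model.

\section{Conclusion}\label{sec:concl}

With boundedly many irregular visits, the signal needed to identify time-varying effects is governed by the harmonic means of the variogram. Depending on the dependence, the threshold ranges from the nonparametric testing rate down to the parametric rate.

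The results concern orders of magnitude. The tuning constants depend on $K$, the powers in Assumption~\ref{a:growth} are not optimized, and we have not studied finite-sample performance. We also leave open the sharp threshold for growing cluster sizes, and for covariates that are rougher in time than the errors.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. \emph{Ann. Statist.} 42.

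Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.

Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. \emph{Biometrics} 44.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. \emph{J. R. Stat. Soc. B} 55.

Hoover, D. R., Rice, J. A., Wu, C. O. and Yang, L.-P. (1998). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. \emph{Biometrika} 85.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.

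Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6.

Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

Meier, L., van de Geer, S. and B\"uhlmann, P. (2009). High-dimensional additive modeling. \emph{Ann. Statist.} 37.

Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. \emph{Electron. J. Stat.} 10.

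Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{Adv. Neural Inf. Process. Syst.} 23. Full version: arXiv:1009.3896.

Wang, L., Li, H. and Huang, J. Z. (2008). Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. \emph{J. Amer. Statist. Assoc.} 103.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. \emph{Biometrika} 90.

Xue, L. and Qu, A. (2012). Variable selection in high-dimensional varying-coefficient models with global optimality. \emph{J. Mach. Learn. Res.} 13.

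Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

\endgroup

\appendix
\section*{Proofs}

\subsection*{Notation and cited results}

Constants $c,C$ depend only on $(K,m_0,d)$ and may change between lines. Let $\beta_k^*\in\F$ satisfy $\beta_k^*(0)=\beta_k(0)$, with derivative equal to the piecewise linear interpolant of $\beta_k'$ at the knots. Since $\beta_k'$ is $K$-Lipschitz,
\begin{equation}\label{eq:approx}
\|(\beta_k^*)''\|_\infty\le K,\qquad \|\beta_k-\beta_k^*\|_\infty\le\|(\beta_k-\beta_k^*)'\|_\infty\le K/N.
\end{equation}
Moreover, $\beta_k^*=\beta_k$ for $k\notin\Sv$, and $(\beta_k^*)^\circ=0$ for $k\notin S$. On either half,
\[
Y=D\beta^*+z+e,\qquad z=D(\beta-\beta^*),
\]
where $e$ stacks $N^{-1/2}W_i\varepsilon_i$. Note that $\sum_k\|f_k^\circ\|_*\le\Pen(f)\le\sqrt2\sum_k\|f_k^\circ\|_*$.

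For a scalar function $f$, let $\mathcal E_i(f)=|W_i\{f(t_{ij})\}_j|^2$. The density bound and $V(\delta)\ge\delta^2$ give
\begin{equation}\label{eq:energy}
\E\,\mathcal E_i(f)\le C\|f\|_V^2,\qquad \mathcal E_i(f)\le C(\|f\|_\infty+\|f'\|_\infty)^2.
\end{equation}
Let $M_{ik}$ be the largest absolute entry of $W_i(x_{ijk})_j$. Conditional on the times, $\|M_{ik}\|_{\psi_2}\le C$. The identity
\begin{equation}\label{eq:leibniz}
x_{ijk}f(t_{ij})-x_{ij'k}f(t_{ij'})=x_{ijk}\{f(t_{ij})-f(t_{ij'})\}+(x_{ijk}-x_{ij'k})f(t_{ij'})
\end{equation}
shows that
\begin{equation}\label{eq:product}
|W_i\{x_{ijk}f(t_{ij})\}_j|^2\le CM_{ik}^2\,\mathcal E_i(f).
\end{equation}

We use three published results.

\emph{Sub-Gaussian vectors.} Each $W_i\varepsilon_i$ has boundedly many centered entries of $\psi_2$ norm at most $K$. Hence $\E\exp(a^\top e)\le\exp(C|a|^2/N)$ conditional on the design. By the main theorem of Hsu, Kakade and Zhang (2012), for $x>0$ and any linear map $A$ into a Hilbert space that is fixed given the design,
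\begin{equation}\label{eq:hkz}
\|Ae\|\le CN^{-1/2}\big(\|A\|_\HS+\sqrt x\,\|A\|_\op\big)
\end{equation}
with conditional probability at least $1-\exp(-x)$.

\emph{Empirical second moments.} Let $\mathcal H$ be a class of functions bounded by $B$. Let
\[
\mathcal R=\sup_{w_1,\dots,w_n}\E\sup_{\varphi\in\mathcal H}\Big|\frac1n\sum_i\zeta_i\varphi(w_i)\Big|,
\]
where the $\zeta_i$ are independent random signs. Theorem~1 of Srebro, Sridharan and Tewari (2010), for squared loss, implies the following. For an i.i.d.\ sample $w_1,\dots,w_n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:sst}
\E\varphi^2\le\frac2n\sum_i\varphi(w_i)^2+C\Big(\mathcal R^2\log^3n+\frac{B^2\log n}{n}\Big)\quad\text{for all }\varphi\in\mathcal H.
\end{equation}

\emph{Wavelets} (Daubechies, 1992, Chapters 6, 7 and 9). There is an orthonormal wavelet $\psi\in C^{d+1}$ supported in $[0,2^{a_0}]$ for some integer $a_0$. For $j=2^a+b$ with $0\le b<2^a$, put $\psi_j(t)=2^{(a+a_0)/2}\psi(2^{a+a_0}t-2^{a_0}b)$. These functions are orthonormal and have integral zero, and $\psi_j$ is supported in $[b2^{-a},(b+1)2^{-a}]$. Finite sums satisfy $\|\sum_j\theta_j\psi_j'\|^2\le C\sum_jj^2\theta_j^2$.

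\subsection*{Auxiliary Lemmas}

\begin{lemma}[Harmonic means]\label{lem:H}
(a) Let $I_j=\int_0^1\min(1,j^2\delta^2)V(\delta)^{-1}d\delta$. Then $1/(3H_j)\le I_j\le2/H_j$. Consequently $b_{2q}\le7b_q$ and $\sqrt q\,H_q\le6b_q$.

(b) Let $\Pi$ be $\Pi_q$ or the map $\Pi_q^0f=\Pi_qf-\int f$, viewed as an operator from $(\F,\|\cdot\|_V)$ to $L_2$. Then
\[
\|\Pi\|_\op\le1,\qquad \|\Pi^*\Pi\|_\HS\le Cb_q,\qquad \|\Pi\|_\HS^2\le C\sqrt q\,b_q.
\]
\end{lemma}

\begin{proof}
(a) The integrand is at most $1/V(1/j)$ on $(0,1/j]$, because $V(\delta)/\delta^2$ is nonincreasing. It is at most $1/V(a/j)$ on $(a/j,(a+1)/j]$ for $a\ge1$. This gives the upper bound. Its integral over $((a-1)/j,a/j]$ is at least $1/\{3jV(a/j)\}$, which gives the lower bound. Since $I_j$ is nondecreasing, $H_j\le6H_{j'}$ whenever $j'\le j$. Both consequences follow.

(b) Suppose that $f$ has integral zero on each of $j$ equal cells $E_1,\dots,E_j$. Then
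\[
\int_{E_a}\!\int_{E_b}\{f(t)-f(u)\}^2\,dt\,du=\frac1j\Big(\int_{E_a}f^2+\int_{E_b}f^2\Big).
\]
On $E_a\times E_b$ we have $|t-u|\le(|a-b|+1)/j$. For fixed $a$, the $n$th smallest of the $j$ numbers $|a-b|+1$ is at most $n$. Therefore
\[
\|f\|_V^2\ge\sum_a\Big(\int_{E_a}f^2\Big)\frac2j\sum_b\frac1{V\{(|a-b|+1)/j\}}\ge\frac{2\|f\|^2}{H_j}.
\]
Such $f$ form a subspace of codimension at most $j$. By the min--max principle, the ordered singular values of $\Pi$ satisfy $\sigma_1\le1$ and $\sigma_{j+1}^2\le H_j$. The rank is at most $(d+1)q$, so
\[
\sum_j\sigma_j^4\le(d+1)\sum_{j\le q}\sigma_j^4\le2(d+1)b_q^2.
\]
The last claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Pointwise and trace bounds]\label{lem:point}
Let $h\le1$. For $f\in\F$ and $t\ne u$,
\[
|f(t)|+\frac{|f(t)-f(u)|}{V(|t-u|)^{1/2}}\le\frac Ch\|f\|_*.
\]
If $(\phi_a)$ is an orthonormal basis of $(\F,\|\cdot\|_*)$, then $\sum_a\|\phi_a\|_V^2\le C/h$.
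\end{lemma}

\begin{proof}
Choose intervals $E\ni t$ and $E'\ni u$ of length $h$ in $[0,1]$. On them, $f$ differs from its tangent lines at $t$ and $u$, respectively, by at most $h^{3/2}\|f''\|$. The squared supremum of an affine function on an interval or a square is at most $C$ times its mean square. Hence $f(t)^2\le C(h^{-1}\|f\|^2+h^3\|f''\|^2)$, and
\[
\{f(t)-f(u)\}^2\le Ch^{-2}\int_E\!\int_{E'}\{f(t')-f(u')\}^2\,du'\,dt'+Ch^3\|f''\|^2.
\]
Let $\delta=|t-u|$. If $\delta\ge h$, then $V(|t'-u'|)\le9V(\delta)$ on $E\times E'$, and $V(\delta)\ge h^2$. Dividing by $V(\delta)$ gives the claim, since $\lambda^2=h^3$.

If $\delta<h$, take $[t_0,t_0+h]\subset[0,1]$ containing $t$ and $u$. The difference quotients of $f$ at $(t,u)$ and $(t_0,t_0+h)$ differ by at most $h^{1/2}\|f''\|$. Also $\delta^2/V(\delta)\le h^2/V(h)\le1$. Thus
\[
\frac{|f(t)-f(u)|}{V(\delta)^{1/2}}\le\frac{|f(t_0+h)-f(t_0)|}{V(h)^{1/2}}+h^{1/2}\|f''\|,
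\]
and the first case applies.

For the trace, $V(\delta)\ge\delta^2$ gives, for every integer $j\ge1$,
\[
\|f\|_V^2\le\|f\|^2+2\int_0^1\min(4\delta^{-2}\|f\|^2,\|f'\|^2)\,d\delta\le9j\|f\|^2+\frac2j\|f'\|^2.
\]
If $f$ vanishes at $0,1/j,\dots,1$, then $f$ and $f'$ both have a zero in each cell. So $\|f\|\le\|f'\|/j\le\|f''\|/j^2$, and $\|f\|_V^2\le11(jh)^{-3}\|f\|_*^2$. The eigenvalues of $\|\cdot\|_V^2$ relative to $\|\cdot\|_*^2$ are at most one, and the $(j+2)$th largest is therefore at most $11(jh)^{-3}$. Their sum is at most $C/h$.
\end{proof}

Let $D_k$ be the restriction of $D$ to the $k$th coordinate, with domain $(\F,\|\cdot\|_*)$. The next three lemmas concern either half, under Assumptions~\ref{a:err}--\ref{a:growth}.

\begin{lemma}[Design]\label{lem:design}
There is a constant $C_1$ such that, with probability tending to one, the design satisfies
\begin{gather}
\sum_k\|f_k\|_V^2\le C_1^2\{|Df|^2+h^2\Pen(f)^2\}\quad\text{for all }f\in\F^p,\label{eq:RE}\\
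\max_k\|D_k\|_\HS^2\le\frac{C\ell\log N}{h},\qquad |z|^2\le\frac{C\ell s^2}{N^2}=o(N^{-1}).\label{eq:small}
\end{gather}
\end{lemma}

\begin{proof}
Let $M_i=\max_kM_{ik}$. Since $\Pr(M_i>x)\le Cp\exp(-cx^2)$, we can choose $M=C\sqrt\ell$ with $\E(1+M_i^2)1\{M_i>M\}\le N^{-2}$. Then $\max_iM_i\le M$ with probability at least $1-1/N$.

On this event, \eqref{eq:product} gives $\|D_k\|_\HS^2\le CM^2N^{-1}\sum_{i,a}\mathcal E_i(\phi_a)$ for all $k$. By \eqref{eq:energy} and Lemma~\ref{lem:point}, the right side has mean at most $CM^2/h$. Markov's inequality gives the first part of \eqref{eq:small}. The second follows from \eqref{eq:approx}, \eqref{eq:energy}, \eqref{eq:product} and the triangle inequality.

For a generic subject $i$, let $Z_1(f)$ be the first level entry of $W_i\{x_{ij}^\top f(t_{ij})\}_j$, and let $Z_2(f)$ be the entry for the pair $(1,2)$. Assumption~\ref{a:design} gives $\E Z_1(f)^2\ge c\sum_k\|f_k\|^2$. Summing \eqref{eq:leibniz} over $k$ and using $(a+b)^2\ge a^2/2-b^2$ gives
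\[
\E Z_2(f)^2\ge c\sum_k(\|f_k\|_V^2-\|f_k\|^2)-C\sum_k\|f_k\|^2.
\]
Consequently,
\begin{equation}\label{eq:pop}
\sum_k\|f_k\|_V^2\le C\{\E Z_1(f)^2+\E Z_2(f)^2\}.
\end{equation}

Put $\alpha=(\int f_k)_{k\in J}$ and define the norm $\mathcal N(f)=|J|^{1/2}|\alpha|+\sqrt\ell\,h^{-1}\Pen(f)$. By \eqref{eq:leibniz} and Lemma~\ref{lem:point}, each $Z\in\{Z_1,Z_2\}$ has the form
\[
Z(f)=\xi_0^\top\alpha+\sum_k\langle\xi_k,f_k^\circ\rangle_*,\qquad |\xi_0|\le M_i|J|^{1/2},\qquad \|\xi_k\|_*\le CM_i/h.
\]
In particular $|Z(f)|\le CM_i\mathcal N(f)$.

Consider the class of functions $Z(f)1\{M_i\le M\}$ with $\mathcal N(f)\le1$. It is bounded by $CM$. A randomly signed average of $n$ Hilbert space vectors of norm at most $B$ has expected norm at most $B/\sqrt n$. By the bounded differences inequality, the largest of $p$ such norms has mean at most $CB\sqrt{\ell/n}$. Applying these two facts to $\xi_0$ and to the $\xi_k$ gives $\mathcal R\le CM/\sqrt N$.

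Truncation lowers $\E Z(f)^2$ by at most $C\mathcal N(f)^2/N^2$. So \eqref{eq:sst}, \eqref{eq:pop} and homogeneity give, with probability tending to one and for all $f$,
\[
\sum_k\|f_k\|_V^2\le C|Df|^2+\frac{C\ell\log^3N}{N}\big\{|J|\,|\alpha|^2+\ell h^{-2}\Pen(f)^2\big\}.
\]
Since $|\alpha|^2\le\sum_k\|f_k\|_V^2$, Assumption~\ref{a:growth} lets us absorb the term in $\alpha$ on the left. Finally, $\Lambda/(Nh^2)=h^2$.
\end{proof}

Let $R$ be the orthogonal projection onto the complement of $\{Df:\Pen(f)=0\}$, and let $\Delta=\hat f-\beta^*$.

\begin{lemma}[Pilot error]\label{lem:pilot}
With probability tending to one, $|RD\Delta|^2+\lambda\Pen(\Delta)\le Cs\lambda^2$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:design}. Changing the unpenalized means of $f$ can turn $Df$ into $RDf$ without changing $f^\circ$. Thus $\hat f$ minimizes $\frac12|R(Y-Df)|^2+\lambda\Pen(f)$, and \eqref{eq:RE} gives
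\begin{equation}\label{eq:active}
\sum_{k\in S}\|\Delta_k^\circ\|_V\le C_1\sqrt s\,\{|RD\Delta|+h\Pen(\Delta)\}.
\end{equation}
By \eqref{eq:hkz} with $x=2\ell$, \eqref{eq:small} and a union bound, with probability tending to one,
\[
\max_k\|D_k^*Re\|_*^2\le\frac{C\ell^2\log N}{Nh}=\frac{C\lambda^2}{\log^2N}\le\frac{\lambda^2}4 .
\]
Hence $e^\top RD\Delta\le\lambda\Pen(\Delta)/2$. Also $z^\top RD\Delta\le|z|^2+|RD\Delta|^2/4$. The triangle inequality and \eqref{eq:approx} give
\[
\Pen(\beta^*)-\Pen(\hat f)\le-\Pen(\Delta)+2\sum_{k\in S}\|\Delta_k^\circ\|_V+2Ks\lambda.
\]
Comparing the profiled criterion at $\hat f$ and $\beta^*$ therefore yields
\[
\tfrac14|RD\Delta|^2+\tfrac12\lambda\Pen(\Delta)\le|z|^2+2\lambda\sum_{k\in S}\|\Delta_k^\circ\|_V+2Ks\lambda^2.
\]
Insert \eqref{eq:active}. The claim follows from $\sqrt s\,h\to0$, $|z|^2\le\lambda^2$, and $2C_1\lambda\sqrt s\,x\le x^2/8+8C_1^2s\lambda^2$.
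\end{proof}

The next lemma obtains a good correction from \eqref{eq:RE} alone. It combines the factorization argument of Douglas (1966) with the minimax theorem.

\begin{lemma}[Correction]\label{lem:U}
If \eqref{eq:RE} holds and $A_0\ge C_1$, then for every $k$ and $q$, problem \eqref{eq:sdp} is feasible and its value is at most $\eta\|\Pi_q\|_\HS$, where $\eta=\sqrt2\,C_1h$.
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_p>0$ sum to one. By Cauchy--Schwarz, $\Pen(f)^2\le2\sum_l\|f_l^\circ\|_*^2/\omega_l$. Define
\[
\Phi f=\big(C_1Df,\ (\eta\,\omega_l^{-1/2}f_l^\circ)_{l\le p}\big),
\]
with values in the Hilbert direct sum of the Euclidean space and the spaces $\F_l$. By \eqref{eq:RE}, $\|f_k\|_V\le\|\Phi f\|$. So $\Phi f\mapsto f_k$ is a well-defined linear contraction on the range of $\Phi$. Extend it by zero on the orthogonal complement, and write it in block form as $(\Psi_1,\Psi_2)$.

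Take $U=C_1\Psi_1$. Then $\|U\|_\op\le C_1$ and $B_Uf=\eta\,\Pi_q\Psi_2(\omega_l^{-1/2}f_l^\circ)_l$. Thus $U$ is feasible, and
\[
\sum_l\omega_l\|B_{U,l}\|_\HS^2=\eta^2\|\Pi_q\Psi_2\|_\HS^2\le\eta^2\|\Pi_q\|_\HS^2.
\]
The feasible set is compact and convex, and does not depend on $\omega$. The left side is continuous, convex in $U$, and linear in $\omega$. Its minimum over $U$ is continuous in $\omega$, so the bound on this minimum extends to the closed simplex. Exchanging minimum and maximum proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $A_0=C_1$. Substituting $Y=D\beta^*+z+e$ in \eqref{eq:corr} gives
\begin{equation}\label{eq:expand}
\tilde\beta_{kq}=\Pi_q\beta_k+\Pi_qUe+w,\qquad w=B_U\Delta+\Pi_qUz+\Pi_q(\beta_k^*-\beta_k).
\end{equation}
On the events of Lemmas~\ref{lem:design} and \ref{lem:pilot}, Lemmas~\ref{lem:H} and \ref{lem:U} give, for all $k$ and $q\in\mathcal Q$,
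\[
\|B_U\Delta\|^2\le\eta^2\|\Pi_q\|_\HS^2\Pen(\Delta)^2\le Cs^2h^5\sqrt q\,b_q\le C\,\frac{s^2\Lambda^{5/4}}{N^{1/8}}\,\frac{b_q}N .
\]
The other two terms of $w$ have norm $o(N^{-1/2})$. By Assumption~\ref{a:growth}, with probability tending to one, $\|w\|^2\le b_q/N$ for both halves and all $k,q$.

Fix $k$ and $q$, and put $g=\Pi_qg_k=\Pi_q^0\beta_k$. For half $a$, let $\xi_a=\Pi_q^0U^{(a)}e^{(a)}$, and let $w_a$ be the centered version of $w$. Then
\[
T_{kq}=\langle g+w_1,g+w_2\rangle+\langle g+w_1,\xi_2\rangle+\langle\xi_1,g+w_2\rangle+\langle\xi_1,\xi_2\rangle.
\]
Each use of \eqref{eq:hkz} below takes $x=2L$. If $v\in L_2$ is determined by the first half, independence of the halves gives
\[
|\langle v,\xi_2\rangle|\le C\sqrt{L/N}\,\|(\Pi_q^0)^*v\|_V.
\]
For $v=g+w_1$ the last norm is at most $\|g+w_1\|$. The term $\langle\xi_1,g+w_2\rangle$ is handled symmetrically. For $v=\xi_1$, \eqref{eq:hkz} and Lemma~\ref{lem:H} give
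\[
\|(\Pi_q^0)^*\Pi_q^0U^{(1)}e^{(1)}\|_V\le C(b_q+\sqrt L)/\sqrt N,
\]
so $|\langle\xi_1,\xi_2\rangle|\le C\tau_q$.

There are $O(p\log N)$ such bounds, and each fails with probability at most $(p\log N)^{-2}$. By the arithmetic--geometric mean inequality, with probability tending to one,
\begin{equation}\label{eq:T}
\big|T_{kq}-\|\Pi_qg_k\|^2\big|\le\tfrac12\|\Pi_qg_k\|^2+C_2\tau_q\qquad\text{for all }k\text{ and }q\in\mathcal Q.
\end{equation}
Integrating \eqref{eq:expand} with $q=1$ and using \eqref{eq:hkz} likewise gives $\max_k|\tilde\mu_k-\mu_k|^2\le C_2L/N$, after enlarging $C_2$. Take $A_1=C_2$. Then no $k\notin\Sv$ is declared varying, and no $k\in\Sz$ is declared constant.

We claim that some $q\in\mathcal Q$ satisfies
\begin{equation}\label{eq:grid}
q^{-2r}+\tau_q\le C\rho_V^2(L).
\end{equation}
Let $q'$ attain the infimum in $\rho_V^2(L)$ within a factor two. If $q'\le\bar q$, take the least $q\in\mathcal Q$ with $q\ge q'$, so that $b_q\le7b_{q'}$. Otherwise take $q=\bar q$, so that $b_q\le b_{q'}$ and $q^{-2r}\le1/N$. This proves \eqref{eq:grid}.

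Taylor expansion on each cell gives $\|g_k-\Pi_qg_k\|\le Cq^{-r}$. By \eqref{eq:betamin}, \eqref{eq:T} and \eqref{eq:grid}, every $k\in\Sv$ has
\[
T_{kq}\ge\tfrac12\|g_k\|^2-Cq^{-2r}-C_2\tau_q>A_1\tau_q
\]
when $C_\star$ is large enough. If $C_\star>2\sqrt{C_2}$, the condition on $\Sc$ also gives $\tilde\mu_k^2>A_1L/N$ for every $k\in\Sc$. All probability bounds above depend only on $(N,p,s,|J|)$ and the fixed constants, which gives the uniformity.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In this proof only, write $L=\log p$. Let $P_0$ be the law of the data when $\beta=0$. For each $k$ we construct a mixture $P_k$ of laws in which only $\beta_k$ is nonzero, such that $\mathrm{KL}(P_k\|P_0)\le L/4$. By Fano's inequality, every estimator of $k$ then has average error probability at least $1-(L/4+\log2)/L\ge1/2$, which suffices. Below, $\epsilon>0$ is a small constant.

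Fix $k$. Put $v_i(f)=\{x_{ijk}f(t_{ij})\}_j$ and $G_i(f,g)=v_i(f)^\top\Sigma_i^{-1}v_i(g)$. Assumption~\ref{a:gauss}, \eqref{eq:energy} and \eqref{eq:product} give
\begin{equation}\label{eq:G}
|G_i(f,g)|\le CM_{ik}^2\{\mathcal E_i(f)\mathcal E_i(g)\}^{1/2},\qquad \E G_i(f,f)\le C\|f\|_V^2.
\end{equation}

\emph{The parametric term.} Let $\beta_k$ be $(\epsilon L/N)^{1/2}\psi_1$ or the constant $(\epsilon L/N)^{1/2}$. Both satisfy Assumption~\ref{a:smooth} for small $\epsilon$, because $L\le N$. The divergence from $P_0$ is $\frac12\sum_i\E G_i(\beta_k,\beta_k)\le C\epsilon L$. This proves the claim for $\Sc$. It also proves the claim for $\Sv$ whenever $\rho_V^2(L)\le4L/N$.

\emph{A multiscale prior.} Let $q$ be the largest integer with $b_q\sqrt L/N\le q^{-2r}$; the value $q=1$ satisfies this inequality. Evaluating the infimum at $q+1$ and using $b_{q+1}\le\sqrt2\,b_q$ gives
\[
\rho_V^2(L)\le(L+3b_q\sqrt L)/N.
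\]
By the previous step we may assume $b_q>\sqrt L$. We use a random-sign prior and the second moment method (Ingster and Suslina, 2003), with amplitudes proportional to the effective variances as in Laurent, Loubes and Marteau (2012). Let $P_k$ be the mixture over uniform $\zeta\in\{-1,1\}^q$ of the laws with
\[
\beta_k=g_\zeta=\kappa\sum_{j\le q}\zeta_jH_j\psi_j,\qquad \kappa^2=\frac{\epsilon\sqrt L}{Nb_q}.
\]
Then $\|g_\zeta\|^2=\kappa^2b_q^2$ lies between $\epsilon\rho_V^2(L)/4$ and $\epsilon q^{-2r}$.

The wavelets with $2^a\le j<2^{a+1}$ have nonoverlapping supports, and $\sqrt j\,H_j\le6b_q$ for $j\le q$. So their contribution to $g_\zeta$ has $n$th derivative bounded by $C2^{an}\kappa b_q$ for $n\le d+1$. Interpolating between orders and summing over $2^a\le q$ bounds the H\"older norm of $g_\zeta$ by $Cq^r\kappa b_q\le C\sqrt\epsilon$. Thus Assumption~\ref{a:smooth} holds for small $\epsilon$. The same bounds with $n\le1$, and \eqref{eq:energy}, give
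\begin{equation}\label{eq:sup}
\mathcal E_i(g_\zeta)\le C\epsilon q^{2-2r}.
\end{equation}

For a finite sum $f=\sum_j\theta_j\psi_j$, split the indices at $1/\delta$. Use the derivative bound for the lower part and orthonormality for the upper part. This gives
\[
\int_0^{1-\delta}\{f(t+\delta)-f(t)\}^2dt\le C\sum_j\theta_j^2\min(1,j^2\delta^2).
\]
Dividing by $V(\delta)$, integrating, and using Lemma~\ref{lem:H}(a), we obtain
\begin{equation}\label{eq:riesz}
\|f\|_V^2\le C\sum_j\theta_j^2/H_j.
\end{equation}
In particular, $\|g_\zeta\|_V^2\le C\kappa^2\sqrt q\,b_q=C\epsilon\sqrt{qL}/N$.

\emph{The second moment.} For an independent copy $\zeta'$ of $\zeta$, the Gaussian likelihood ratio gives
\[
1+\chi^2(P_k\|P_0)=\E_{\zeta,\zeta'}\prod_{i=1}^N\E\exp(X_i),\qquad X_i=G_i(g_\zeta,g_{\zeta'}),
\]
where the inner expectation is over the design. By \eqref{eq:G} and \eqref{eq:sup}, $|X_i|\le C\epsilon M_{ik}^2$. For small $\epsilon$, the mean of $M_{ik}^4\exp(C\epsilon M_{ik}^2)$ given the times is bounded. Hence
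\[
\sum_i\E X_i^2e^{|X_i|}\le C\sum_i\E\{\mathcal E_i(g_\zeta)\mathcal E_i(g_{\zeta'})\}\le C\epsilon^2q^{5/2-2r}\sqrt L\le C\epsilon^2L.
\]
Let $\Gamma$ be the $q\times q$ matrix with entries $\kappa^2H_jH_{j'}\sum_i\E G_i(\psi_j,\psi_{j'})$. Since $e^x\le1+x+x^2e^{|x|}$,
\[
1+\chi^2(P_k\|P_0)\le\exp(C\epsilon^2L)\,\E_{\zeta,\zeta'}\exp(\zeta^\top\Gamma\zeta').
\]
By \eqref{eq:G} and \eqref{eq:riesz}, $0\preceq\Gamma\preceq CN\kappa^2\,\mathrm{diag}(H_1,\dots,H_q)$. Monotonicity of eigenvalues and $b_q>\sqrt L$ give
\[
\|\Gamma\|_\op\le C\epsilon\le\tfrac12,\qquad \operatorname{tr}\Gamma^2\le CN^2\kappa^4b_q^2=C\epsilon^2L.
\]
Because $\cosh x\le e^{x^2/2}$, replacing first $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase the last expectation. It is therefore at most $\det(I-\Gamma^2)^{-1/2}\le\exp(\operatorname{tr}\Gamma^2)$. We conclude that
\[
\mathrm{KL}(P_k\|P_0)\le\log\{1+\chi^2(P_k\|P_0)\}\le C\epsilon^2L\le L/4
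\]
for small $\epsilon$. The theorem holds with $c_\star=\sqrt\epsilon/2$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
For $V(\delta)=\delta^{2\nu}$, we have $1/H_j=j^{2\nu-1}\sum_{a\le j}a^{-2\nu}$. So $H_j$ has order $1$, $1/\log(2j)$ or $j^{1-2\nu}$, according as $\nu<1/2$, $\nu=1/2$ or $\nu>1/2$. In the first five rows, $b_q$ therefore has order
\[
\sqrt q,\qquad \sqrt q/\log(2q),\qquad q^{3/2-2\nu},\qquad \sqrt{\log(2q)},\qquad 1.
\]
In the last row, $1/H_j=j^{-1}\sum_{a\le j}\min(\sigma^{-2},j^2/a^2)\asymp\min(\sigma^{-1},j)$, so $b_q\asymp1+\sigma\sqrt q$. Minimizing $q^{-2r}+ub_q$ gives the table, since $u\le L/N$ and $\log(1/u)\asymp\log N$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:adapt}}

\begin{proof}
The assumptions remain true with $V$ replaced by $1$, so Lemmas~\ref{lem:design} and \ref{lem:pilot} apply to the pilot of Step~1. Its normal equations give $(I-R)D\Delta=(I-R)(e+z)$, and $\E|(I-R)e|^2\le C|J|/N$. With Lemma~\ref{lem:pilot} and \eqref{eq:RE}, this gives $\sum_k\|\Delta_k\|^2=o_p(1)$.

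Comparison with a tangent line on an interval of length $a\le1$ gives $\|f'\|_\infty\le C(a^{-3/2}\|f\|+a^{1/2}\|f''\|)$. Taking $a=\sqrt\lambda$ and $f=\Delta_k^\circ$, we obtain
\[
\sum_k\|\Delta_k'\|_\infty\le C\lambda^{-3/4}\Pen(\Delta)\le Cs(\Lambda/N)^{3/32}\to0.
\]
By \eqref{eq:approx}, the vector function $\gamma=\beta-\hat f$ thus satisfies $\sup_t\{|\gamma(t)|+|\gamma'(t)|\}\le1$ with probability tending to one.

Condition on such a pilot and on the times of the second quarter. The bin indexed by $q$ has probability at least $1/(4Kq)$. So, with probability tending to one, every bin contains at least $cN^{3/4}$ subjects. Within that bin, the residual differences are independent. By \eqref{eq:leibniz} and Assumptions~\ref{a:err} and \ref{a:design}, their $\psi_2$ norms are at most $CV(1/q)^{1/2}$. Their second moments are at least $V(1/q)/(4K)$. Chebyshev's inequality and a union bound give $cV(1/q)\le\hat v_q\le CV(1/q)$ for all $q\in\mathcal Q$, with probability tending to one.

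The function $\widehat V$ is a variogram bound by construction. For every $q$ we have $V(1/q)\min(1,q^2\delta^2)\le V(\delta)$. For $\delta\ge1/\bar q$, the $q\in\mathcal Q$ with $\delta\le1/q<2\delta$ makes the left side at least $V(\delta)/4$. Hence $\widehat V(\delta)\asymp V(\delta\vee\bar q^{-1})$.

It follows that the remaining subjects satisfy the assumptions with $\widehat V$ and a larger $K$. For $j\le\bar q$, the harmonic means of $\widehat V$ and $V$ have the same order, so \eqref{eq:grid} gives $\rho_{\widehat V}(L)\le C\rho_V(L)$. Halving $N$ changes the threshold by a bounded factor. Apply Theorem~\ref{thm:upper} conditionally on $\widehat V$, using its uniformity in $V$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:baseline}}

\begin{proof}
The differences do not involve $\mu$, so we may take $\mu=0$ and $S=\Sv$. Replace $\beta_k^*$ by its centered version, for which \eqref{eq:approx} still holds.

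The proof of Theorem~\ref{thm:upper} needs the level rows only for \eqref{eq:pop}. For baseline covariates the last term of \eqref{eq:leibniz} vanishes, so $\E Z_2(f)^2\ge c\sum_k(\|f_k\|_V^2-\|f_k\|^2)$. For centered $f_k$, the bound $V\le1$ gives $\|f_k\|_V^2-\|f_k\|^2\ge2\|f_k\|^2$. Hence \eqref{eq:pop} holds with $Z_2$ alone. Lemmas~\ref{lem:H} and \ref{lem:point} pass to the subspace of centered splines, and the rest of the proof is unchanged.
\end{proof}

\end{document}
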